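\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{cor}[thm]{COROLLARY}
\newtheorem{definition}[thm]{DEFINITION}
\newtheorem{example}[thm]{EXAMPLE}
\newtheorem{proposition}[thm]{PROPOSITION}
\newtheorem{remark}[thm]{REMARK}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\pp}[1]{\left[#1\right]}
\newcommand{\scal}[1]{\left\langle#1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lt}{\mathbb{L}^2(dt)}
\newcommand{\Lq}{\mathbb{L}^2(q)}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\tq}{\,\tilde q(dt,d\theta)}

\begin{document}
\title{A Direct Proof of Goreac's Riccati Representation\\ for Piecewise Linear Switched Systems}
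\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goreac described the approximately reachable targets of a piecewise linear switched system, with bounded predictable coefficients and bounded switching intensity, through a linear-quadratic problem with backward dynamics. His main theorem expresses the value and the optimal control of a penalized version of this problem by means of a backward stochastic Riccati equation. We give a short proof of this theorem. Its lower bound, value formula and optimal control are read from one identity, obtained by integration by parts. The Riccati solution is never inverted, no limit is taken, and no reduction to ordinary differential equations is needed. The same integration by parts, combined with a cut-off, shows that the Riccati equation is uniquely solvable under these boundedness assumptions. The representation therefore holds without a countable set of modes, jump time-homogeneous coefficients or a bound on the number of jumps.
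\end{abstract}

\noindent\textbf{\textit{AMS MSC:}} 93B05, 93E20, 49N10, 60H10\\
\textbf{\textit{Keywords:}} Reachability; Switched system; Marked point process; Linear-quadratic control; Backward stochastic Riccati equation; Duality

\section{Introduction}

A piecewise linear switched system is a pair $(\Gamma,X)$ observed on a finite interval $[0,T]$. The mode $\Gamma$ jumps at random times, with bounded intensity, within a set $E$. Let $q$ be its jump measure, $\hat q$ the compensator and $\tilde q:=q-\hat q$. The state $X\in\mathbb{R}^n$ follows
\begin{equation}\label{forward}
dX_t=\pr{A_tX_t+B_tu_t}dt+\int_EC_t(\theta)X_{t-}\tq,
\end{equation}
where $A,B,C$ are bounded and predictable and $u$ is a control. Gene networks subject to an external action are a typical source of such models. A random target $\xi$ is \textit{approximately reachable} if $X_T$ can be brought arbitrarily close to $\xi$ in $\mathbb{L}^2$ by choosing $X_0$ and $u$.

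Backward stochastic differential equations (BSDE, see \cite{Bismut,PardouxPeng}) were applied to exact controllability by Peng \cite{Peng}. Approximate controllability was studied in \cite{BQT} for Brownian noise and in \cite{GM,GGR} for switched systems. In \cite{G}, Goreac showed that approximate reachability is what separates approximate controllability from approximate null-controllability. To detect it, he adds a correction $Z$ to the noise coefficient in (\ref{forward}), so that $X_T=\xi$ holds exactly, and considers
\[
V^N(T,\xi):=\inf_u\ \E\pp{\int_0^T\!\!\int_E\abs{Z_t(\theta)}^2\hat q(dt,d\theta)+\frac1N\int_0^T\abs{u_t}^2dt}.
\]
The approximately reachable targets are those with $\inf_NV^N(T,\xi)=0$. His main result \cite[Theorem 4.3]{G} involves the solution $\Sigma$ of a Riccati BSDE with terminal value $M^{-1}I_n$, and the solution $\eta$ of a linear BSDE. These give a lower bound on $V^N$ when $M$ is finite, and the exact value and optimal control when $M=\infty$.

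The proof in \cite{G} replaces the terminal constraint by a penalty of size $M$. It completes squares with the help of a process whose equation contains $\Sigma^{-1}$, lets $M\to\infty$, and finally checks that the limit is attained. This requires lower bounds, monotonicity and convergence for $\Sigma$. They are obtained by reducing the Riccati BSDE, jump after jump, to deterministic equations as in \cite{CFJ}. We know of no other proof of this theorem.

The closest arguments belong to backward linear-quadratic (LQ) control. The subject was initiated by Lim and Zhou \cite{LimZhou} and extended to mean-field equations in \cite{LSX} and, with jumps, in \cite{TM}. Sun and Wang \cite{SW} treat random coefficients in a Brownian filtration. In \cite{LSX,SW}, one derives an optimality system by a variational argument, proves that an optimal control exists by convexity, and decouples the system through a relation of the form $X=\Sigma Y-\eta$, up to signs. The Riccati solution is then obtained as a limit of non-degenerate ones. For Wiener--Poisson noise, matrix Riccati BSDEs have been solved by dynamic programming, Doob--Meyer decomposition and inverse flows in \cite{ZDM}, and from the stochastic value flow in \cite{DWXZ}. Those two papers allow a Brownian term, which we do not.

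Our argument can be summarized as follows. For a fixed $M$, finite or not, we start one trajectory $Y$ of the dual system from $0$, independently of the control. The process $\Sigma Y-\eta$ then follows the corrected dynamics and ends at $\xi+M^{-1}Y_T$. We pair $Y$ with $\eta$, with $\Sigma Y-\eta$, and with the state of an arbitrary control. These three pairings show that the cost of any control equals Goreac's bound plus three squares, see (\ref{identity}). When $M=\infty$, all three squares can be made to vanish. Thus neither the penalization and limit of \cite{G} nor the variational and convexity steps of \cite{LSX,SW} are needed.

Several ingredients are borrowed. The equations for $\Sigma$ and $\eta$, and the change of unknown that solves the latter, are Goreac's. For $M=\infty$, the computation of $\Sigma Y-\eta$ is the usual decoupling and is the last step of his proof. The pairing of a state with its adjoint goes back to \cite{Bismut}. The dual system is used as a forward control system in \cite{G16}, together with It\^o's formula for $\scal{\Sigma Y,Y}$. Truncating a generator and removing the truncation by a priori bounds is a familiar device for bounded BSDEs (e.g. \cite{Becherer}). Reading post-jump bounds from the paths of $\Sigma$ is done in \cite{ZDM}. What we add is the identity (\ref{identity}), valid for each $M$ separately, and a cut-off under which the matrix bounds follow from the same computation.

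Section \ref{SecPrelim} contains the model and two elementary propositions. Section \ref{SecReach} states Goreac's theorem in a slightly sharper form (Theorem \ref{ThMain}). Section \ref{SecRiccati} shows that its solvability hypothesis always holds (Theorem \ref{ThRiccati}); this is not used to prove Theorem \ref{ThMain}. After brief comments in Section \ref{SecConcl}, the proofs are given in Section \ref{SecProofs}.

\section{Preliminaries}\label{SecPrelim}

\subsection{Stochastic Setting and Notations}

The mode $\Gamma$ starts from a fixed point of a metric space $E$. It is built from a bounded measurable intensity $\lambda(\gamma,t)$ and a post-jump probability kernel $Q(\gamma,t,d\theta)$ that does not charge $\gamma$. It may be stopped at its $J$-th jump, as in \cite{G}, in which case the cemetery state is counted as a mode. We do not require this. The measure $q$ has a unit mass at $(T_j,\Gamma_{T_j})$ for each jump time $T_j$, and $(\F_t)$ is the completed natural filtration. The compensator has the form
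\[
\hat q(dt,d\theta)=\nu_t(d\theta)\,dt,\qquad \nu_t(E)\le\Lambda:=\sup\lambda,
\]
for a predictable kernel $\nu$. We use the following notations.
\begin{itemize}
\item $\scal{\cdot,\cdot}$ and $\abs{\cdot}$ are the Euclidean product and norm. For matrices, $\abs{\cdot}$ is the operator norm and $^*$ is transposition. $\mathcal{S}^n$ is the space of symmetric $n\times n$ matrices with its usual order.
\item $\nu[\phi]_t:=\int_E\phi_t(\theta)\nu_t(d\theta)$. In particular, $\abs{\nu[\phi]}^2\le\Lambda\,\nu[\abs{\phi}^2]$.
\item $\Sp$ is the space of adapted c\`adl\`ag processes with $\E\sup_t\abs{X_t}^2<\infty$.
\item $\mathbb{L}^p(dt)$ and $\mathbb{L}^p(q)$ are the spaces of predictable $f_t$ and $\phi_t(\theta)$ with $\E\int_0^T\abs{f}^pdt<\infty$ and $\E\int_0^T\nu[\abs{\phi}^p]dt<\infty$, respectively. For $p=2$, the product and norm of either space are written $(\cdot,\cdot)$ and $\norm{\cdot}$.
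\item For functions of $(\omega,t,\theta)$, ``a.e.'' and ``bounded'' refer to the measure $\mathbb{P}(d\omega)\hat q(dt,d\theta)$.
\item A c\`adl\`ag process is evaluated at $t-$ whenever it appears in an integrand or in the definition of a predictable process.
\end{itemize}
We take two classical facts from the theory of marked point processes (\cite[Chapter VIII]{Bremaud}, \cite{Jacod}).
\begin{itemize}
\item[(F1)] For predictable $\phi\ge0$, one has $\E\iint\phi\,dq=\E\iint\phi\,d\hat q$. For $\phi\in\mathbb{L}^1(q)$, the process $\int_0^\cdot\!\int_E\phi\,d\tilde q$ is a martingale. For $\phi\in\Lq$, its second moment at $T$ is $\norm{\phi}^2$.
\item[(F2)] Every square-integrable martingale is a constant plus $\int_0^\cdot\!\int_E\phi\,d\tilde q$, for some $\phi\in\Lq$.
\end{itemize}

\subsection{The Controlled System and Its Dual}

The following assumption is in force throughout.

\begin{assumption}\label{Ass}
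The coefficients $A_t\in\mathbb{R}^{n\times n}$, $B_t\in\mathbb{R}^{n\times d}$ and $C_t(\theta)\in\mathbb{R}^{n\times n}$ are predictable and bounded. Their bounds are denoted by $\norm{A}_\infty$, $\norm{B}_\infty$ and $\norm{C}_\infty$.
\end{assumption}

\begin{definition}
An $\mathbb{R}^n$-valued $X\in\Sp$ is a \textbf{primal trajectory with input} $(f,Z)\in\Lt\times\Lq$ if
\begin{equation}\label{primal}
dX=\pr{AX+f}dt+\int_E\pr{CX+Z}\tq.
\end{equation}
An $\mathbb{R}^n$-valued $Y\in\Sp$ is a \textbf{dual trajectory with input} $W\in\Lq$ if
\begin{equation}\label{dual}
dY=-\pr{A^*Y+\nu[C^*W]}dt+\int_EW\tq.
\end{equation}
The time interval is $[0,T]$ unless a subinterval $[s,T]$ is specified.
\end{definition}

The first proposition is standard (cf. \cite{PardouxPeng,CF}). We include its proof because we need vector and matrix values.

\begin{proposition}\label{PropWell}
\begin{itemize}
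\item[1.] Let $\mathcal{E}$ be a finite-dimensional Euclidean space. Let $g_t(x)$ and $h_t(\theta,x,z)$ be $\mathcal{E}$-valued, predictable and uniformly Lipschitz in $x,z\in\mathcal{E}$, with $g(0)\in\Lt$ and $h(\cdot,0,0)=0$. For every $\xi\in\mathbb{L}^2(\F_T;\mathcal{E})$, exactly one pair $(X,Z)\in\Sp\times\Lq$ satisfies
\[
dX=\pr{g(X)+\nu[h(\cdot,X,Z)]}dt+\int_EZ\tq,\qquad X_T=\xi.
\]
\item[2.] Let $s\in[0,T]$, $y\in\mathbb{R}^n$, $\zeta\in\Lq$, and let $K_t(\theta)\in\mathbb{R}^{n\times n}$ be bounded and predictable. There is exactly one dual trajectory $Y$ on $[s,T]$ with $Y_s=y$ and input $KY+\zeta$.
\end{itemize}
\end{proposition}

The second proposition contains the two integrations by parts on which the paper rests.

\begin{proposition}\label{PropProd}
Let $Y$ be a dual trajectory on $[s,T]$ with input $W$.
\begin{itemize}
\item[1.] If $X$ is a primal trajectory on $[s,T]$ with input $(f,Z)$, then
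\begin{equation}\label{pairing}
\E\pp{\scal{X_T,Y_T}\mid\F_s}=\scal{X_s,Y_s}+\E\pp{\int_s^T\pr{\scal{f,Y}+\nu[\scal{Z,W}]}dt\;\middle|\;\F_s}.
\end{equation}
\item[2.] Let $dP=\pr{AP+PA^*+G}dt+\int_E\Theta\tq$, where $P$ is adapted and c\`adl\`ag, $G$ and $\Theta$ are predictable, and all three are bounded and $\mathcal{S}^n$-valued. Put $L:=CP-\Theta$. Then $PY$ is a primal trajectory on $[s,T]$ with input
\begin{equation}\label{PY}
\pr{GY-\nu[L^*W],\ (P+\Theta)W-LY}.
\end{equation}
\end{itemize}
\end{proposition}

Both propositions are proved in Section \ref{SecProofs}.

\section{Approximately Reachable Targets}\label{SecReach}

\subsection{The LQ Problem With Backward Dynamics}

Fix $N\ge1$ and $\xi\in\mathbb{L}^2(\F_T;\mathbb{R}^n)$. Let $\mathcal{U}$ be the space of $\mathbb{R}^d$-valued controls in $\Lt$. For each $u\in\mathcal{U}$, there is exactly one pair $(X^u,Z^u)$ such that
\begin{equation}\label{state}
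X^u\text{ is a primal trajectory with input }(Bu,Z^u),\qquad X^u_T=\xi.
\end{equation}
This is Proposition \ref{PropWell}, assertion 1, for the unknown $(X^u,CX^u+Z^u)$. The cost and the value are
\[
J^N(u):=\norm{Z^u}^2+\frac1N\norm{u}^2,\qquad V^N(T,\xi):=\inf_{u\in\mathcal{U}}J^N(u).
\]
The link with reachability recalled in the introduction \cite[Propositions 4.1 and 4.2]{G} motivates this problem, but is not used below.

\subsection{Riccati Representation}

Let $M\in\{1,2,\dots\}\cup\{\infty\}$, with $\infty^{-1}:=0$. The Riccati equation of \cite{G} reads
\begin{equation}\label{Riccati}
\left\lbrace
\begin{aligned}
d\Sigma&=\pr{A\Sigma+\Sigma A^*-NBB^*+\nu[L^*R^{-1}L]}dt+\int_E\Theta\tq,\qquad \Sigma_T=M^{-1}I_n,\\
L&:=C\Sigma-\Theta,\qquad R:=I_n+\Sigma+\Theta.
\end{aligned}
\right.
\end{equation}
A \textit{solution} is a bounded $\mathcal{S}^n$-valued pair $(\Sigma,\Theta)$, with $\Sigma$ adapted and c\`adl\`ag and $\Theta$ predictable, that satisfies (\ref{Riccati}) together with $\Sigma\ge0$ and $\Sigma_{t-}+\Theta_t(\theta)\ge0$ a.e. In particular, $L$, $R$ and $R^{-1}$ are bounded. Every solution in the sense of \cite{G} is a solution in this sense.

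\begin{thm}\label{ThMain}
Under Assumption \ref{Ass}, let $(\Sigma,\Theta)$ solve (\ref{Riccati}) for some $M$, finite or infinite.
\begin{itemize}
\item[1.] The equation
\begin{equation}\label{eta}
d\eta=\pr{A\eta-\nu[L^*\zeta]}dt+\int_E\pr{C\eta+R\zeta}\tq,\qquad\eta_T=-\xi,
\end{equation}
has a unique solution $(\eta,\zeta)\in\Sp\times\Lq$, and $\eta$ is continuous outside the jump times of $\Gamma$.
\item[2.] One has
\[
V^N(T,\xi)\ge v^M:=\E\pp{\int_0^T\!\!\int_E\scal{\pr{I_n+\Sigma_t+\Theta_t(\theta)}\zeta_t(\theta),\zeta_t(\theta)}\hat q(dt,d\theta)}.
\]
More precisely, let $Y\in\Sp$ be the unique solution of (\ref{dual}) with
\begin{equation}\label{feedback}
Y_0=0,\qquad W=R^{-1}LY+\zeta,
\end{equation}
and put $\bar u_t:=-NB_t^*Y_{t-}$. Then, for every $u\in\mathcal{U}$,
\begin{equation}\label{identity}
J^N(u)=v^M+\frac1M\E\abs{Y_T}^2+\frac1N\norm{u-\bar u}^2+\norm{Z^u+W}^2.
\end{equation}
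\item[3.i.] If $M=\infty$, then $V^N(T,\xi)=v^\infty$.
\item[3.ii.] If $M=\infty$, then $\bar u$ is the unique optimal control.
\end{itemize}
\end{thm}

The proof, given in Section \ref{SecProofs}, uses only Propositions \ref{PropWell} and \ref{PropProd}.

\begin{remark}
\begin{itemize}
\item[i.] The assertions are numbered as in \cite[Theorem 4.3]{G}. There, assertion 3 assumes that (\ref{Riccati}) is solvable for every $M$, whereas only $M=\infty$ is used here. The identity (\ref{identity}) and the uniqueness of $\bar u$ are additions.
\item[ii.] In the equation for $Y$ printed in \cite[Theorem 4.3]{G}, the factor $Y$ after $R^{-1}L$ and the $dt$ after $A^*Y$ are missing. Equations (\ref{dual}) and (\ref{feedback}) give the intended form, which is the one used in Step 4 of the proof there.
\end{itemize}
\end{remark}

\begin{example}
Take $n=d=1$, $A=C=0$ and $B=1$, and write $\xi=\E\xi+\int_0^T\!\int_E\phi\,d\tilde q$. Then $\Sigma_t=M^{-1}+N(T-t)$, $\Theta=0$, $\eta_t=-\E[\xi\mid\F_t]$ and $\zeta=-\phi/(1+\Sigma)$. Hence
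\[
v^M=\E\pp{\int_0^T\!\!\int_E\frac{\abs{\phi_t(\theta)}^2}{1+M^{-1}+N(T-t)}\,\hat q(dt,d\theta)}.
\]
For finite $M$, the inequality in assertion 2 is therefore strict unless $\xi$ is deterministic.
\end{example}

\section{The Backward Stochastic Riccati Equation. Existence and Uniqueness}\label{SecRiccati}

In \cite[Corollary 4.5]{G}, the solvability hypothesis is removed when the number of jumps is bounded, $E$ is countable, and the coefficients depend on the past modes but not on the past jump times. These restrictions are unnecessary. Put
\[
c:=\pr{1+NT\norm{B}_\infty^2}e^{2T\norm{A}_\infty},\qquad\kappa:=2\norm{A}_\infty+\Lambda\norm{C}_\infty^2.
\]

\begin{thm}\label{ThRiccati}
Under Assumption \ref{Ass}, equation (\ref{Riccati}) has a unique solution $(\Sigma^M,\Theta^M)$ for every $M$, finite or infinite. Almost surely, for all $t\in[0,T]$,
\begin{equation}\label{bounds}
M^{-1}e^{-\kappa T}I_n\le\Sigma^M_t\le cI_n.
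\end{equation}
The same bounds hold a.e. for $\Sigma^M_{t-}+\Theta^M_t(\theta)$. In particular, the solvability hypothesis of Theorem \ref{ThMain} is always satisfied.
\end{thm}

Monotonicity and convergence in $M$ are no longer needed, but they follow at little cost. The next statement and Theorem \ref{ThRiccati} together recover \cite[Corollary 5.4]{G}, with a rate of convergence.

\begin{cor}\label{CorM}
Under Assumption \ref{Ass}, there is a constant $k$ such that, for all $M\le M'\le\infty$,
\[
0\le\Sigma^M-\Sigma^{M'}\le k\pr{\frac1M-\frac1{M'}}I_n.
\]
The same bounds hold a.e. for $(\Sigma^M_{t-}+\Theta^M_t(\theta))-(\Sigma^{M'}_{t-}+\Theta^{M'}_t(\theta))$.
\end{cor}

The proofs are again deferred to Section \ref{SecProofs}.

\section{Conclusion and Perspectives}\label{SecConcl}

The Riccati representation of $V^N$ follows from the duality between (\ref{primal}) and (\ref{dual}), and the degenerate case $M=\infty$ needs no approximation. The iterated deterministic equations of \cite[Section 5]{G} remain a way of computing $\Sigma$, but we neither use nor study them.

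Our solvability proof depends on the noise being purely of jump type, with bounded intensity. A bound on $\Sigma$ then gives a bound on $\Theta$, and this is what makes the cut-off harmless. We make no claim for an additional Brownian noise or an unbounded intensity, where a further argument would be required.

\section{Proofs of Results}\label{SecProofs}

All the processes below have paths of finite variation, so integration by parts is pathwise. Suppose that $dU=\alpha\,dt+\int_Ea\tq$ and $dU'=\alpha'dt+\int_Ea'\tq$. The common jumps contribute $\int_Eaa'\,q(dt,d\theta)$ to any bilinear product $UU'$. Writing $q=\hat q+\tilde q$, we get
\begin{equation}\label{product}
d(UU')=\pr{\alpha U'+U\alpha'+\nu[aa']}dt+\int_E\pr{aU'+Ua'+aa'}\tq.
\end{equation}
If $U,U'\in\Sp$ and $a,a'\in\Lq$, the last integrand belongs to $\mathbb{L}^1(q)$ by the Cauchy--Schwarz inequality. The last term is then a martingale by (F1).

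\begin{proof}[Proof of Proposition \ref{PropWell}]
1. Given $(x,z)\in\Lt\times\Lq$, put $f:=g(x)+\nu[h(\cdot,x,z)]\in\Lt$. By (F2), applied to $\E[\xi-\int_0^Tf\,dr\mid\F_t]$, and Doob's inequality, exactly one $(X,Z)\in\Sp\times\Lq$ satisfies $dX=f\,dt+\int_EZ\tq$ and $X_T=\xi$.

Let $\delta$ denote the difference between two such constructions. Let $\norm{\cdot}_\beta$ be the $\mathbb{L}^2$ norms with weight $e^{\beta t}$, where $\beta>1$. Formula (\ref{product}) for $e^{\beta t}\abs{\delta X_t}^2$ gives
\[
\beta\norm{\delta X}_\beta^2+\norm{\delta Z}_\beta^2\le2\norm{\delta X}_\beta\norm{\delta f}_\beta\le(\beta-1)\norm{\delta X}_\beta^2+\frac{\norm{\delta f}_\beta^2}{\beta-1}.
\]
Moreover, $\norm{\delta f}_\beta^2\le k(\norm{\delta x}_\beta^2+\norm{\delta z}_\beta^2)$ with $k$ independent of $\beta$. For large $\beta$, the map $(x,z)\mapsto(X_-,Z)$ is thus a contraction. Its fixed points correspond exactly to the solutions.

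2. Let $\Psi(Y)$ be the right-hand side of the integral form of (\ref{dual}), started from $y$ at time $s$, with $W=KY+\zeta$. By (F1) and Doob's inequality, $\Psi$ maps $\Sp$ into itself, and
\[
\E\sup_{s\le r\le t}\abs{\Psi(Y)_r-\Psi(Y')_r}^2\le k\int_s^t\E\abs{Y_r-Y'_r}^2dr
\]
for some constant $k$. Hence an iterate of $\Psi$ is a contraction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropProd}]
1. By (\ref{product}), $\scal{X,Y}$ is a martingale plus the time integral of
\[
\scal{AX+f,Y}-\scal{X,A^*Y+\nu[C^*W]}+\nu[\scal{CX+Z,W}]=\scal{f,Y}+\nu[\scal{Z,W}].
\]
2. By (\ref{product}) and $L^*=PC^*-\Theta$, the drift of $PY$ is
\[
(AP+PA^*+G)Y-P\pr{A^*Y+\nu[C^*W]}+\nu[\Theta W]=APY+GY-\nu[L^*W].
\]
Its $\tilde q$-integrand is $\Theta Y+PW+\Theta W=CPY+(P+\Theta)W-LY$. The required integrability follows from the boundedness of $P$, $G$ and $\Theta$.
\end{proof}

We come to the main theorem.

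\begin{proof}[Proof of Theorem \ref{ThMain}]
1. Put $\bar\zeta:=C\eta+R\zeta$. Since $C$, $R$ and $R^{-1}$ are bounded, $(\eta,\zeta)\mapsto(\eta,\bar\zeta)$ is a bijection of $\Sp\times\Lq$. It turns (\ref{eta}) into the equation of Proposition \ref{PropWell}, assertion 1, with $g(x)=Ax$ and $h(\cdot,x,z)=-L^*R^{-1}(z-Cx)$. As $\hat q$ is absolutely continuous in time, $\eta$ can jump only when $\Gamma$ does.

2. Proposition \ref{PropWell}, assertion 2, provides $Y$, and $\bar u\in\mathcal{U}$. By (\ref{feedback}),
\begin{equation}\label{key}
RW-LY=R\zeta.
\end{equation}
\underline{Step 1.} (A primal trajectory)\\
Apply (\ref{PY}) with $P=\Sigma$ and $G=-NBB^*+\nu[L^*R^{-1}L]$. In view of (\ref{key}), $\Sigma Y$ is a primal trajectory with input $\pr{B\bar u-\nu[L^*\zeta],\,R\zeta-W}$. By (\ref{eta}), $\eta$ is a primal trajectory with input $\pr{-\nu[L^*\zeta],\,R\zeta}$. Subtracting, we find that
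\begin{equation}\label{Xbar}
\bar X:=\Sigma Y-\eta\ \text{ is a primal trajectory with input }(B\bar u,-W),\qquad\bar X_T=\xi+M^{-1}Y_T.
\end{equation}
\underline{Step 2.} (Three pairings)\\
Recall that $Y_0=0$. Applying (\ref{pairing}) on $[0,T]$ to $\eta$, to $X^u$ and to $\bar X$, in this order, gives
\begin{align*}
-\E\scal{\xi,Y_T}&=(\zeta,RW-LY)=(\zeta,R\zeta)=v^M,\\
(u,B^*Y)+(Z^u,W)&=\E\scal{\xi,Y_T}=-v^M,\\
N\norm{B^*Y}^2+\norm{W}^2&=-\E\scal{\xi+M^{-1}Y_T,Y_T}=v^M-M^{-1}\E\abs{Y_T}^2.
\end{align*}
Expanding the squares and inserting the last two lines, we obtain
\[
\frac1N\norm{u+NB^*Y}^2+\norm{Z^u+W}^2=J^N(u)-2v^M+v^M-M^{-1}\E\abs{Y_T}^2.
\]
This is (\ref{identity}), and $V^N(T,\xi)\ge v^M$ follows.

3. If $M=\infty$, then $\bar X_T=\xi$. By (\ref{Xbar}) and uniqueness in (\ref{state}), $Z^{\bar u}=-W$. Now (\ref{identity}) gives $J^N(\bar u)=v^\infty$, and $J^N(u)>v^\infty$ for every $u\ne\bar u$.
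\end{proof}

For the results of Section \ref{SecRiccati}, we first record two observations. Let $P,G,\Theta,L$ be as in Proposition \ref{PropProd}, and let $Y$ be a dual trajectory with input $W$ and $Y_s=y$. Taking $X=PY$ in (\ref{pairing}) yields
\begin{equation}\label{quadratic}
\begin{split}
\scal{P_sy,y}&=\E\pp{\scal{P_TY_T,Y_T}-\int_s^TD\,dt\;\middle|\;\F_s},\\
D&:=\scal{GY,Y}+\nu\pp{\scal{(P+\Theta)W,W}-2\scal{LY,W}}.
\end{split}
\end{equation}
For $P_t=e^{\beta t}I_n$ with $\beta\in\mathbb{R}$, one has $\Theta=0$ and $G=e^{\beta t}(\beta I_n-A-A^*)$, so that
\begin{equation}\label{scalar}
D=e^{\beta t}\pr{\beta\abs{Y}^2-2\scal{AY,Y}+\nu\pp{\abs{W-CY}^2-\abs{CY}^2}}.
\end{equation}
Second, if $dP=\alpha\,dt+\int_E\Theta\tq$ and $F\subset\mathcal{S}^n$ is closed, then
\begin{equation}\label{jump}
P_t\in F\text{ for all }t\text{, a.s.}\quad\Longrightarrow\quad P_{t-}+\Theta_t(\theta)\in F\text{ a.e.}
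\end{equation}
Indeed, $P_{t-}+\Theta_t(\theta)=P_t$ at every atom $(t,\theta)$ of $q$. The predictable set $\{P_{t-}+\Theta_t(\theta)\notin F\}$ is therefore null for $q$, and by (F1) it is null for $\hat q$.

\begin{proof}[Proof of Theorem \ref{ThRiccati}]
\underline{Step 1.} (Cut-off)\\
Fix $\rho\ge c$. In $\mathcal{S}^n\times\mathcal{S}^n$, the compact set
\[
\mathcal{K}:=\{(p,z):\ 0\le p\le\rho I_n,\ 0\le p+z\le\rho I_n\}
\]
lies in the open set $\mathcal{O}:=\{(p,z):I_n+p+z>0\}$. Choose a smooth function $\chi$ with values in $[0,1]$, compactly supported in $\mathcal{O}$ and equal to $1$ on $\mathcal{K}$. Put $H(p,z):=\chi(p,z)(I_n+p+z)^{-1}$ on $\mathcal{O}$ and $H:=0$ elsewhere. Then $H$ is smooth with compact support, and everywhere
\begin{equation}\label{H}
H\ge0,\qquad(I_n+p+z)H=\chi I_n.
\end{equation}
The map $h_t(\theta,p,z):=(C_t(\theta)p-z)^*H(p,z)(C_t(\theta)p-z)$ is $\mathcal{S}^n$-valued, bounded, uniformly Lipschitz in $(p,z)$ and zero at $(0,0)$. Proposition \ref{PropWell}, in $\mathcal{S}^n$ with the trace product, gives a unique $(\Sigma,\Theta)\in\Sp\times\Lq$ such that
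\begin{equation}\label{cut}
d\Sigma=\pr{A\Sigma+\Sigma A^*+G}dt+\int_E\Theta\tq,\qquad\Sigma_T=M^{-1}I_n,\qquad G:=-NBB^*+\nu[L^*HL].
\end{equation}
Here $L=C\Sigma-\Theta$. From now on, $H$ and $\chi$ are evaluated at $(\Sigma_{t-},\Theta_t(\theta))$.

The process $G$ is bounded. To see that $\Sigma$ is bounded too, fix $s$ and $S\in\F_s$, and put $\varphi(t):=\E[\mathbf{1}_S\abs{\Sigma_t}]$ for $t\ge s$. Integrating (\ref{cut}) over $[t,T]$ and conditioning on $\F_t$ gives
\[
\varphi(t)\le\pr{1+T\norm{G}_\infty}\mathbb{P}(S)+2\norm{A}_\infty\int_t^T\varphi(r)\,dr.
\]
By Gronwall's lemma, $\varphi(s)\le k\,\mathbb{P}(S)$ with $k$ independent of $s$ and $S$. Hence $\abs{\Sigma}\le k$, and $\Theta$ is bounded by (\ref{jump}). We may thus use (\ref{quadratic}) with $P=\Sigma$.

\noindent\underline{Step 2.} (Bounds independent of the cut-off)\\
Fix $s$ and $y$, and take first $W=0$. Then $dY=-A^*Y\,dt$, so $\abs{Y}\le e^{T\norm{A}_\infty}\abs{y}$. Since $H\ge0$, one has $D\ge-N\abs{B^*Y}^2$. Formula (\ref{quadratic}) gives $\scal{\Sigma_sy,y}\le c\abs{y}^2$.

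Take next $W=HLY$, as allowed by Proposition \ref{PropWell}, assertion 2. By (\ref{H}),
\[
\scal{L^*HLY,Y}=\scal{LY,W}\ge0,\qquad(\Sigma+\Theta)W=\chi LY-W.
\]
Consequently,
\[
D=-N\abs{B^*Y}^2-\nu\pp{\abs{W}^2+(1-\chi)\scal{LY,W}}\le0,
\]
and (\ref{quadratic}) gives
\[
\scal{\Sigma_sy,y}\ge M^{-1}\E\pp{\abs{Y_T}^2\mid\F_s}\ge M^{-1}e^{-\kappa T}\abs{y}^2.
\]
The last inequality is (\ref{quadratic}) for $P_t=e^{\kappa t}I_n$, because (\ref{scalar}) is non-negative when $\beta=\kappa$.

Taking $s$ and $y$ rational, and using right-continuity and the terminal condition, we obtain (\ref{bounds}) for $\Sigma$. By (\ref{jump}), the same bounds hold a.e. for $\Sigma_{t-}+\Theta_t(\theta)$.

\noindent\underline{Step 3.} (Removing the cut-off)\\
By Step 2, $(\Sigma_{t-},\Theta_t(\theta))\in\mathcal{K}$ a.e. Hence $H=R^{-1}$ a.e., and $(\Sigma,\Theta)$ solves (\ref{Riccati}). Any two solutions of (\ref{Riccati}) take their values a.e. in $\mathcal{K}$ once $\rho$ is large enough. They then solve the same equation (\ref{cut}), so they coincide.
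\end{proof}

\begin{proof}[Proof of Corollary \ref{CorM}]
Let $L^M$ and $R^M$ correspond to $(\Sigma^M,\Theta^M)$, and put $K^M:=(R^M)^{-1}L^M$. By Theorem \ref{ThRiccati}, $K^M$ is bounded independently of $M$. For $P=\Sigma^M$, the integrand in (\ref{quadratic}) is
\[
D=-N\abs{B^*Y}^2-\nu[\abs{W}^2]+e^M,\qquad e^M:=\nu\pp{\scal{R^M(W-K^MY),W-K^MY}}\ge0.
\]
Subtracting the formulas for $M$ and $M'$ along the same dual trajectory gives
\[
\scal{(\Sigma^M_s-\Sigma^{M'}_s)y,y}=\E\pp{\pr{\frac1M-\frac1{M'}}\abs{Y_T}^2+\int_s^T\pr{e^{M'}-e^M}dt\;\middle|\;\F_s}.
\]
For $W=K^MY$, one has $e^M=0$, which proves the lower bound.

For $W=K^{M'}Y$, one has $e^{M'}=0$. With this input, (\ref{scalar}) is non-positive for some $\beta<0$ independent of $M'$. Formula (\ref{quadratic}) then gives $\E[\abs{Y_T}^2\mid\F_s]\le e^{-\beta T}\abs{y}^2$, which proves the upper bound with $k=e^{-\beta T}$. The last assertion follows from (\ref{jump}) applied to $\Sigma^M-\Sigma^{M'}$.
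\end{proof}

\end{document}
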